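\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rp}{\mathcal{R}^+}
\newcommand{\noop}{\mathsf{skip}}
\newcommand{\sendbit}{\mathsf{sendbit}}
\newcommand{\topact}{\mathsf{top}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\recbit}{\mathit{recbit}}
\newcommand{\doact}{\mathit{do}}
\newcommand{\act}{\mathit{act}}
\newcommand{\init}{\mathit{init}}
\newcommand{\close}{\mathtt{close}}
\newcommand{\closest}{\mathtt{closest}}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Fail}{\mathit{Fail}}
\newcommand{\Least}{\mathsf{Least}}
\newcommand{\BTr}{\mathsf{BT}^{>}}
\newcommand{\BTb}{\mathsf{BT}^{\Diamond B}}
\renewcommand{\phi}{\varphi}

\title{Implementing Least-Effort Counterfactual Programs under Perfect Recall}
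\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Moses studied de facto implementations of two counterfactual
programs for bit transmission over three channels. We prove a general
existence theorem. Finitely many agents with synchronous perfect recall share a
goal in which belief occurs only positively. Each performs the cheapest of its
finitely many actions that, it believes, would secure the goal without any
belief mentioned in the goal being false. This program is de facto
implementable in every nonexcluding context, provided that the closeness order
is \emph{cautious}, that is, does not hide all the ways in which an action could
fail. Any deterministic protocol that achieves the goal can be replaced by an
implementation that achieves it at no greater worst-case cost to any agent.
Under the same assumptions, we deduce that both bit-transmission programs are de
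facto implementable over every channel that neither corrupts nor forges
messages, with any deterministic receiver. Caution cannot be omitted: without
it, the original claim for fair channels fails. Finally, we give a two-agent
finite-state context in which implementations exist but none is
hyperarithmetical.
\end{abstract}

\section{Introduction}

A \emph{knowledge-based program} (Fagin, Halpern, Moses, and Vardi 1995, 1997)
makes an agent's actions depend on its knowledge. That knowledge depends in turn
on the protocol being run. An implementation is therefore a fixed point, and a
program whose tests mention the future may have none.

Halpern and Moses (2004), HM from now on, found a natural instance of the
difficulty. A sender $S$ has a bit to convey to a receiver $R$, and is told to
send it unless it knows that the bit will arrive. Over a reliable channel this
instruction cannot be obeyed. A sender that sends knows that the bit will
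arrive, and a sender that never sends knows that it will not. The remedy of HM
is to have $S$ ask what \emph{would} happen if it kept quiet in the current
round. With $>$ for the counterfactual conditional and $B_S$ for the sender's
belief, their two programs are
\[
\begin{array}{ll}
\BTr: & \textbf{if } B_S(\doact(S,\noop) > \Diamond\recbit)
 \textbf{ then } \noop \textbf{ else } \sendbit,\\[2pt]
\BTb: & \textbf{if } B_S(\doact(S,\noop) > \Diamond B_R(\bit))
 \textbf{ then } \noop \textbf{ else } \sendbit.
\end{array}
\]
Here $\recbit$ says that $R$ has received the bit, and $B_R(\bit)$ says that $R$
has a correct belief about its value.

The main theorem of HM (their Theorem 3.11) concerns three contexts. In
$\gamma_1$ messages arrive within five rounds, in $\gamma_2$ they arrive
eventually, and in $\gamma_3$ a message is guaranteed to arrive only if it is
sent infinitely often. The theorem states that both programs are \emph{de facto
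implementable} in these contexts: some protocol agrees with the program at all
the local states that the protocol reaches. It adds that in $\gamma_1$ and
$\gamma_2$ every such protocol sends at most one message. The existence proofs
exhibit a protocol for each channel. They leave open whether counterfactual
tests remain consistent for other channels, for other goals, or when several
agents try to save effort at once.

We show that they do, under quite general assumptions. Suppose that each agent's
actions are ordered by cost and that the agents have a common goal $\phi$. The
\emph{least-effort program} $\Least(\phi)$ says:
\begin{quote}
perform the cheapest action such that you believe that, if you performed it,
the goal would be met; if there is none, perform your most expensive action.
\end{quote}
The goal may be any temporal formula, and it may mention nested beliefs as long
as they occur positively. In the latter case, meeting the goal includes that
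these beliefs are never false. The program $\BTr$ is $\Least(\Diamond\recbit)$.
For another example, let the agents be the nodes of an unreliable network, let
an action be a choice of neighbors to write to, and let the goal be that
everyone eventually learns the largest input.

Our assumptions are that there are finitely many agents and actions, that the
agents have synchronous perfect recall, and that fairness constraints never
leave a protocol without a continuation. We also assume that the order used to
interpret counterfactuals is \emph{cautious}: if an action could lead to
failure, then some failure is among the closest alternatives the agent
considers. The basic order suggested by HM has this property. We obtain the
following results.
\begin{itemize}
\item Under these assumptions, $\Least(\phi)$ has a de facto implementation. If
a deterministic protocol achieves $\phi$, then some implementation achieves
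$\phi$ at no greater worst-case cost to any agent (Theorem~\ref{main}).
\item Under the same assumptions, both $\BTr$ and $\BTb$ are de facto
implementable over every channel that does not corrupt or forge messages, with
any deterministic receiver. Loss, delay, duplication, reordering, and feedback
are unrestricted. If any $k$ transmissions guarantee delivery, then every
implementation sends at most $k$ messages (Theorem~\ref{bt}).
\item Caution is automatic in $\gamma_1$ and $\gamma_2$, so the theorem of HM
for these contexts is a special case. In $\gamma_3$ some such hypothesis is
needed: for one of the orders that HM allow, neither program has an
implementation (Proposition~\ref{optimist}).
\item There is a finite-state context with two agents and a temporal goal in
which implementations exist, but none is computable, or even hyperarithmetical
(Theorem~\ref{hyp}). So the general theorem could not be proved by exhibiting
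computable protocols, as was done for the three channels.
\end{itemize}

The construction starts from some protocol and repeatedly lets one agent make
one safe saving. The danger lies in the limit. In $\gamma_3$, each of infinitely
many transmissions can safely be dropped, but they cannot all be. HM escape this
``procrastinator's paradox'' with a sender that falls silent forever once it has
missed a round. We borrow that device and put it to a further use. If every
agent falls silent after its first saving, then a single run involves at most
one saving per agent, however many savings are made overall. Every run of a
limit protocol is then already a run of an earlier protocol, and this lets us
carry correctness through a transfinite sequence of savings.

The closest later work that we know of is that of Halpern and Petride (2007),
who give a counterfactual program for global function computation in reliable
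networks and show that several known leader-election protocols implement it.
Other responses to the lack of implementations weaken the tests or change their
semantics (Engelhardt, van der Meyden, and Moses 1998; Huang and van der Meyden
2016; Knapp, M\"uhlberger, and Reus 2023). De Haan, Hesselink, and Renardel de
Lavalette (2004) use a transfinite iteration to assign a meaning to every
program, but its outcome need not be a fixed point. We keep the notion of
implementation of HM, and we know of no earlier general existence theorem for it.
Repeated improvement is itself a familiar idea. It is used for agreement
protocols by Halpern, Moses, and Waarts (2001), and for equilibria by Monderer
and Shapley (1996) and, with transfinite paths, by Kukushkin (1999).

Section~\ref{sem} recalls the semantics. Section~\ref{least} defines
least-effort programs, constructs their implementations, returns to bit
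transmission, and proves the negative results. Section~\ref{disc} mentions some
questions that remain.

\section{The semantics of counterfactual programs}\label{sem}

The definitions in this section are those of Fagin et al.\ (1995) and HM, in
slightly condensed notation.

There are finitely many agents $1,\dots,n$. A \emph{run} $r$ is an infinite
sequence of global states, and $r_i(m)$ is the local state of agent $i$ at the
\emph{point} $(r,m)$. A \emph{protocol} for $i$ maps local states to nonempty
sets of actions. If these sets are singletons, the protocol is
\emph{deterministic}, and we treat its values as actions. A \emph{context}
specifies the initial states, the environment's protocol, the effects of actions,
and a set of admissible runs. Global states record the last joint action, so a
run determines the action $\act_i(r,m)$ that $i$ performs at time $m$.

Let $\Rp$ be the set of admissible runs generated by some joint protocol; we
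take it to be nonempty. The runs of a joint protocol $P$ are
\[
\R(P)=\{r\in\Rp : \act_i(r,m)\in P_i(r_i(m))\text{ for all $i$ and $m$}\}.
\]
A local state is \emph{$P$-reachable} if it occurs in a run of $P$. Unless we
say otherwise, every context is assumed to have the following two properties.
\begin{description}
\item[(PR)] \emph{Synchronous perfect recall.} If $r,r'\in\Rp$ and
$r_i(m)=r'_i(m')$, then $m=m'$, and $r_i(k)=r'_i(k)$ and
$\act_i(r,k)=\act_i(r',k)$ for all $k<m$.
\item[(NE)] \emph{The context is nonexcluding.} For every $r\in\Rp$, time $m$,
and joint protocol $P$, there is a run in $\Rp$ that agrees with $r$ at times
$0,\dots,m$ and in which all agents follow $P$ from time $m$ on.
\end{description}
Both hold in $\gamma_1,\gamma_2,\gamma_3$. There, local states contain the time
and a dated message history, and a finite prefix can always be continued by
delivering all messages promptly.

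Formulas are built from primitive propositions using Boolean connectives, the
temporal operators $\bigcirc,\Diamond,\Box$, belief operators $B_i$, and the
conditional $>$. The formula $\doact(i,a)$ holds at $(r,m)$ if $\act_i(r,m)=a$.
Formulas are evaluated at points of $\Rp$, relative to the protocol $P$ that the
agents are supposed to be following. We write $(P,r,m)\models\chi$, and say that
$\chi$ holds \emph{under $P$}. Only the clauses for $B_i$ and $>$ involve $P$.

A \emph{deviation-compatible ranking generator} $\sigma$ assigns to each $P$ a
function from $\Rp$ to $\mathbb{N}\cup\{\infty\}$ that is zero exactly on
$\R(P)$. The formula $B_i\psi$ holds at a point where $i$ has local state $\ell$
if $\psi$ holds wherever $\ell$ occurs in a run of least rank among those
containing $\ell$. We fix an arbitrary such $\sigma$ throughout, and use only two
consequences of the definition.
\begin{description}
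\item[(B1)] Under a given $P$, the truth of $B_i\psi$ depends only on $i$'s local
state $\ell$. It is true if $\psi$ holds at all points of $\Rp$ where $i$'s state
is $\ell$.
\item[(B2)] If $\ell$ is $P$-reachable, then $B_i\psi$ holds at $\ell$ under $P$
iff $\psi$ holds under $P$ at all points of $\R(P)$ where $i$'s state is $\ell$.
In particular, beliefs held in runs of $P$ are true.
\end{description}

An \emph{order generator} $o$ assigns to each $P$ and each point a closeness
order on points. The formula $\chi>\psi$ holds if $\psi$ holds at all the closest
points satisfying $\chi$. For $r\in\R(P)$, define a set of runs
$\close(i,a,P,r,m)$ as follows. If $\act_i(r,m)=a$, it is $\{r\}$. Otherwise it
consists of the runs in $\Rp$ that agree with $r$ at times $0,\dots,m$, in which
$i$ performs $a$ at time $m$, and in which all other actions of the agents are
allowed by $P$. The generator \emph{respects protocols} if, for all such
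arguments, the closest points to $(r,m)$ satisfying $\doact(i,a)$ are the points
$(r',m)$ with $r'$ in some nonempty set
\[
\closest(i,a,P,r,m)\subseteq\close(i,a,P,r,m).
\]
All our order generators respect protocols.\footnote{HM also ask that the
closest points include $(r,m)$. This is possible only when $i$ performs $a$ at
$(r,m)$. We read the requirement as applying to that case, where it is
automatic.}

The sets $\closest(i,a,P,r,m)$ for $a\notin P_i(r_i(m))$ can be prescribed to be
any nonempty subsets of the corresponding sets $\close(i,a,P,r,m)$, which are
nonempty by (NE). To do so, order the points in four levels: first $(r,m)$; then
the other time-$m$ points given by the sets $\close(i,a,P,r,m)$ with
$a\in P_i(r_i(m))$; then those given by the prescribed subsets; then the rest. In
particular, there is a generator with $\closest=\close$. This is the basic
example of HM, and we call it the \emph{full} generator.

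Evaluating the tests of a program under $P$ yields a protocol $P'$. We say that
$P$ \emph{de facto implements} the program if $P$ and $P'$ agree at all
$P$-reachable local states and $\R(P')=\R(P)$. In our contexts the second
requirement follows from the first.

\begin{lemma}\label{reach}
If $P'$ agrees with $P$ at all $P$-reachable local states, then $\R(P')=\R(P)$.
\end{lemma}
\begin{proof}
Clearly $\R(P)\subseteq\R(P')$. Suppose that $r\in\R(P')\setminus\R(P)$, and let
$m$ be the first time at which an action in $r$ is not allowed by $P$. By (NE),
some run of $P$ agrees with $r$ at times $0,\dots,m$. So all local states at
$(r,m)$ are $P$-reachable, and $P$ and $P'$ allow the same actions there. This is
a contradiction.
\end{proof}

From now on, ``implementation'' means de facto implementation.

\section{Least-effort programs}\label{least}

\subsection{Goals and programs}

We divide the agents into \emph{active} and \emph{passive} ones. An active agent
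$i$ has a finite, linearly ordered set of actions, with least element $\noop$ and
greatest element $\topact_i$. A passive agent follows a fixed protocol, which may
be nondeterministic. A \emph{candidate} is a joint protocol that is deterministic
for the active agents and gives the passive agents their fixed protocols. For
candidates, $P\le Q$ means that $P_i(\ell)\le Q_i(\ell)$ for every active $i$ and
every local state $\ell$.

A formula is \emph{objective} if it contains neither belief operators nor
conditionals. A \emph{positive} formula is one built from objective formulas
using $\wedge,\vee,\bigcirc,\Diamond,\Box$ and the operators $B_j$, for any
agents $j$. All we use about an objective formula is that its truth at a point
does not depend on $P$. An arbitrary property of runs may therefore be used as an
objective formula too.

Fix a positive formula $\phi$, the \emph{goal}. Let $\Fail(P)$ be the set of
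runs $r\in\R(P)$ with $(P,r,0)\not\models\phi$. We say that $P$ \emph{achieves}
$\phi$ if $\Fail(P)$ is empty.

An agent that deviates can cause others to hold false beliefs, and we do not want
this to count as a way of meeting the goal. Define
\[
T_\phi=\bigwedge_{B_j\psi\text{ a subformula of }\phi}\Box(B_j\psi\Rightarrow\psi),
\qquad
\phi^*=\init(\phi\wedge T_\phi).
\]
Here $\init\,\chi$ holds at $(r,m)$ if $\chi$ holds at $(r,0)$. We add this
operator to the language so that the agents have the same goal at all times. For
objective $\phi$ the conjunction $T_\phi$ is empty. For every $\phi$, it holds
under $P$ in all runs of $P$, by (B2).

In the program $\Least(\phi)$, the passive agents follow their fixed protocols.
An active agent $i$ performs the least action $a<\topact_i$ that passes the test
\[
B_i(\doact(i,a)>\phi^*),
\]
and performs $\topact_i$ if there is no such action.

Let $P$ be a candidate, $i$ an active agent, and $\ell$ a $P$-reachable state of
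$i$. Let $\Dev(P,i,\ell,a)$ be the union of the sets $\close(i,a,P,r,m)$ over all
points with $r\in\R(P)$ and $r_i(m)=\ell$. Let $\Cl(P,i,\ell,a)$ be the
corresponding union of the sets $\closest(i,a,P,r,m)$, and put
\[
G(P)=\{r\in\Rp : (P,r,0)\models\phi\wedge T_\phi\}.
\]
By (B2), $a$ passes the test at $\ell$ under $P$ iff
$\Cl(P,i,\ell,a)\subseteq G(P)$. The order generator is \emph{cautious for
$\phi$} if, for all such $P,i,\ell,a$, whenever $\Dev(P,i,\ell,a)$ contains a run
outside $G(P)$, so does $\Cl(P,i,\ell,a)$. The full generator is cautious for
every goal. For a cautious generator,
\begin{equation}\label{test}
\text{$a$ passes the test at $\ell$ under $P$}
\quad\text{iff}\quad \Dev(P,i,\ell,a)\subseteq G(P).
\end{equation}

A \emph{cost function} for an active agent $i$ is a nondecreasing real function
$c_i$ on its actions with $c_i(\noop)=0$. The \emph{worst-case cost} of $P$ to
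$i$ is
\[
\sup_{r\in\R(P)}\ \sum_{m\ge0}c_i(\act_i(r,m)),
\]
which may be infinite.

\subsection{Constructing an implementation}

We need three lemmas. The first says that the runs an agent considers when it
contemplates an action are the ones that would arise if that action were written
into the protocol.

\begin{lemma}\label{dev}
Let $P$ be a candidate and $\ell$ a $P$-reachable state of an active agent $i$.
Obtain $P'$ from $P$ by setting $P'_i(\ell)=a$. Then $\Dev(P,i,\ell,a)$ is the
set of runs of $P'$ in which $i$ reaches $\ell$. All other runs of $P'$ are runs
of $P$.
\end{lemma}
\begin{proof}
The last assertion is clear, as is the case $a=P_i(\ell)$. Suppose that
$a\ne P_i(\ell)$. By (PR), there is only one time $m$ at which $\ell$ can occur.
A run in $\Dev(P,i,\ell,a)$ follows $P$ except that $i$ performs $a$ at $\ell$,
so it is a run of $P'$. Conversely, let $r'\in\R(P')$ with $r'_i(m)=\ell$. All
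agents follow $P$ in $r'$ before time $m$. By (NE), some $r\in\R(P)$ agrees with
$r'$ at times $0,\dots,m$. Then $r'\in\close(i,a,P,r,m)$.
\end{proof}

Changing the protocol changes what the agents believe. The next lemma shows that
no relevant belief is lost if the old beliefs are true in the new runs. When
$\R(P')\subseteq\R(P)$, it reduces to the familiar fact that removing runs
preserves positive formulas (see Huang and van der Meyden 2016, Lemma 1).

\begin{lemma}\label{transfer}
Suppose that $(P,r,0)\models T_\phi$ for all $r\in\R(P')$. Then for every
subformula $\chi$ of $\phi$, every $r\in\R(P')$, and every $m$, if
$(P,r,m)\models\chi$ then $(P',r,m)\models\chi$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. Objective formulas do not depend on the protocol.
The cases of $\wedge,\vee,\bigcirc,\Diamond,\Box$ are immediate, because these
operators are monotone and refer only to the current run. Suppose that
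$(P,r,m)\models B_j\psi$, and let $r'\in\R(P')$ satisfy $r'_j(m)=r_j(m)$. By
(B1), $(P,r',m)\models B_j\psi$. Since $r'$ satisfies $T_\phi$ under $P$, we have
$(P,r',m)\models\psi$, and hence $(P',r',m)\models\psi$ by induction. Now (B2)
and (PR) give $(P',r,m)\models B_j\psi$.
\end{proof}

Call a candidate $Q$ \emph{trim} if every active agent performs $\noop$ at all
its local states that are not $Q$-reachable. Any candidate can be made trim by
changing it at those states. This preserves $\R(Q)$ by Lemma~\ref{reach}. It also
preserves $\Fail(Q)$, by Lemma~\ref{transfer} applied in both directions.

\begin{lemma}\label{once}
Let $Q$ be trim, let $P\le Q$, and let $r\in\R(P)$. For each active agent $i$,
there is at most one time $m$ with $P_i(r_i(m))\ne Q_i(r_i(m))$.
\end{lemma}
\begin{proof}
Let $m$ be the first such time, and let $m'>m$. By (PR), in any run containing
the local state $r_i(m')$, agent $i$ performs $P_i(r_i(m))$ at the state
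$r_i(m)$. No run of $Q$ does this. So $r_i(m')$ is not $Q$-reachable, and
$Q_i(r_i(m'))=\noop$. Since $P\le Q$, also $P_i(r_i(m'))=\noop$.
\end{proof}

\begin{theorem}\label{main}
Consider a context with finitely many agents that satisfies (PR) and (NE), and
any deviation-compatible ranking generator. Let $\phi$ be positive, and let the
order generator respect protocols and be cautious for $\phi$.
\begin{itemize}
\item[(a)] $\Least(\phi)$ has a de facto implementation.
\item[(b)] If a candidate $Q$ achieves $\phi$, then $\Least(\phi)$ has a de facto
implementation $P$ that achieves $\phi$ and whose worst-case cost is at most that
of $Q$, for every active agent and every cost function.
\end{itemize}
In both parts the implementation can be taken to be a candidate.
\end{theorem}
\begin{proof}
Call a run \emph{maximal} if every active agent $i$ performs $\topact_i$ at all
times in it. For (a), let $Q$ be the candidate in which each active $i$ always
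performs $\topact_i$. For (b), take the given $Q$. In both cases, every run in
$\Fail(Q)$ is maximal. We make $Q$ trim, which preserves this property and all
worst-case costs.

We define a decreasing sequence of candidates $P^\alpha$, indexed by ordinals.
Let $P^0=Q$. Given $P^\alpha$, suppose that there are an active agent $i$, a
$P^\alpha$-reachable state $\ell$ of $i$, and an action $a<P_i^\alpha(\ell)$ with
\[
\Dev(P^\alpha,i,\ell,a)\subseteq G(P^\alpha).
\]
Choose one such triple, and obtain $P^{\alpha+1}$ by changing the action of $i$
at $\ell$ to $a$. If there is no such triple, stop. At a limit ordinal $\beta$,
let $P^\beta_i(\ell)=\min_{\alpha<\beta}P_i^\alpha(\ell)$ for all active $i$ and
all $\ell$. The sequence is strictly decreasing and the candidates form a set, so
it stops. Let $P$ be its last member.

Because the sequence decreases, we have
\begin{equation}\label{between}
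\R(P^\alpha)\cap\R(P^\beta)\subseteq\R(P^\delta)
\qquad\text{whenever }\alpha\le\delta\le\beta.
\end{equation}
We prove the following two statements by induction on $\beta$.
\begin{description}
\item[(I$_\beta$)] Let $\alpha\le\beta$, let $r\in\R(P^\alpha)\cap\R(P^\beta)$,
and let $\chi$ be a subformula of $\phi$. For every $m$, if
$(P^\alpha,r,m)\models\chi$, then $(P^\beta,r,m)\models\chi$.
\item[(II$_\beta$)] $\Fail(P^\beta)\subseteq\Fail(Q)$.
\end{description}
Both are trivial for $\beta=0$, and (I$_\beta$) is trivial for $\alpha=\beta$.

Suppose that $\beta=\delta+1$. By Lemma~\ref{dev},
$\R(P^\beta)\subseteq\R(P^\delta)\cup G(P^\delta)$. Every run in this union
satisfies $T_\phi$ under $P^\delta$, so Lemma~\ref{transfer} applies to the pair
$P^\delta,P^\beta$. Statement (I$_\beta$) follows from (\ref{between}),
(I$_\delta$), and that lemma. If $r\in\Fail(P^\beta)$, the lemma shows that
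$(P^\delta,r,0)\not\models\phi$. Thus $r\notin G(P^\delta)$, so
$r\in\R(P^\delta)$, and therefore $r\in\Fail(P^\delta)\subseteq\Fail(Q)$. This
proves (II$_\beta$).

Now suppose that $\beta$ is a limit. We first show that
\begin{equation}\label{capture}
\text{each $r\in\R(P^\beta)$ lies in $\R(P^\delta)$ for all sufficiently large
$\delta<\beta$.}
\end{equation}
There are finitely many agents, so by Lemma~\ref{once} the protocols $P^\beta$
and $Q$ differ at only finitely many of the local states occurring in $r$. At
each of these, the minimum defining $P^\beta$ is attained from some stage below
$\beta$ onward. At the other local states of $r$, all the protocols $P^\delta$
with $\delta\le\beta$ agree. Taking the largest of the finitely many stages
gives (\ref{capture}).

We prove (I$_\beta$) by induction on $\chi$, for all $\alpha<\beta$, $r$, and $m$
at once. As in Lemma~\ref{transfer}, only the case $\chi=B_j\psi$ needs an
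argument. Suppose that $r\in\R(P^\alpha)\cap\R(P^\beta)$ and
$(P^\alpha,r,m)\models B_j\psi$. Let $r'\in\R(P^\beta)$ satisfy
$r'_j(m)=r_j(m)$. By (\ref{capture}), there is a $\delta$ with
$\alpha\le\delta<\beta$ and $r'\in\R(P^\delta)$. By (\ref{between}), also
$r\in\R(P^\delta)$. So (I$_\delta$) gives $(P^\delta,r,m)\models B_j\psi$, and
(B2) gives $(P^\delta,r',m)\models\psi$. The induction hypothesis for $\psi$,
applied to $\delta$ and $r'$, yields $(P^\beta,r',m)\models\psi$. As $r'$ was
arbitrary, $(P^\beta,r,m)\models B_j\psi$.

For (II$_\beta$), let $r\in\Fail(P^\beta)$ and use (\ref{capture}) to choose
$\delta<\beta$ with $r\in\R(P^\delta)$. By (I$_\beta$),
$r\in\Fail(P^\delta)\subseteq\Fail(Q)$. This completes the induction. In
particular, $\Fail(P)\subseteq\Fail(Q)$.

We next check that $P$ implements $\Least(\phi)$. Let $\ell$ be a $P$-reachable
state of an active agent $i$, and let $b=P_i(\ell)$. Since the sequence stopped
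at $P$, (\ref{test}) shows that no action $a<b$ passes the test at $\ell$. If
$b=\topact_i$, the program therefore prescribes $b$. If $b<\topact_i$, consider
$\Dev(P,i,\ell,b)$, which is the set of runs of $P$ in which $i$ reaches $\ell$.
None of these runs is maximal, so none is in $\Fail(P)$. They all satisfy
$T_\phi$ under $P$, so they all lie in $G(P)$. Hence $b$ passes the test, and
again the program prescribes $b$. By Lemma~\ref{reach}, $P$ is an implementation.
This proves (a).

In case (b), $\Fail(P)$ is empty, so $P$ achieves $\phi$. To compare costs, let
$r\in\R(P)$, and let $m$ be a time at which the active agent $i$ does not perform
$\noop$ in $r$. Then $Q_i(r_i(m))\ge P_i(r_i(m))>\noop$. Since $Q$ is trim,
$r_i(m)$ occurs in some run $q$ of $Q$. By (PR), $i$ performs the same actions in
$r$ and $q$ before time $m$, and its action at time $m$ is no greater in $r$ than
in $q$. So the cost to $i$ in $r$ through time $m$ is at most its total cost in
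$q$. Taking the supremum over $m$ and $r$ proves the bound.
\end{proof}

In the network example of the introduction, order the sets of neighbors by size,
breaking ties in any fixed way. Part (b) then says that if the problem can be
solved deterministically with each node $i$ sending at most $k_i$ messages, some
implementation of the least-effort program solves it within the same budgets.

\subsection{The bit-transmission problem revisited}

A \emph{channel context} is a context satisfying (PR) and (NE) with an active
agent $S$, whose actions are $\noop<\sendbit$, and a passive agent $R$, whose
protocol is deterministic. We require the following.
\begin{description}
\item[(C1)] The value of $\bit$ is constant in each run and is determined by the
local state of $S$. Both values occur.
\item[(C2)] The local state of $R$ consists of the time and a dated record of its
own actions and of the messages it has received. The proposition $\recbit$ holds
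iff it has received a message.
\item[(C3)] Every message received by $R$ is a copy of one that $S$ has sent, and
carries the true value of $\bit$.
\end{description}
Nothing else is assumed about the channel or about what $S$ observes. The
receiver may, for instance, send acknowledgments or requests. As in HM,
$B_R(\bit)$ abbreviates $\bigvee_{b\in\{0,1\}}(\bit=b\wedge B_R(\bit=b))$, and
$P$ \emph{solves the bit-transmission problem} if it achieves
$\Diamond B_R(\bit)$. By (C2), (C3), and (B1), $\recbit$ implies $B_R(\bit)$ at
every point of $\Rp$, under every protocol.

Once true, $\recbit$ stays true. So $(\Diamond\recbit)^*$ is equivalent to
$\Diamond\recbit$, and $\BTr$ is $\Least(\Diamond\recbit)$. The program $\BTb$
needs an additional argument, since its test does not include $T_\phi$.

\begin{theorem}\label{bt}
Consider a channel context, with any deviation-compatible ranking generator and
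any order generator that respects protocols.
\begin{itemize}
\item[(a)] If the order generator is cautious for $\Diamond\recbit$, then both
$\BTr$ and $\BTb$ are de facto implementable. If, in addition, a candidate $Q$
achieves $\Diamond\recbit$, then each program has an implementation that solves
the bit-transmission problem and in which $S$ sends no more messages in the worst
case than it does in $Q$.
\item[(b)] Suppose that $R$ receives a message in every run of $\Rp$ in which $S$
sends at least $k$ times. Then $S$ sends at most $k$ messages in every run of
every de facto implementation of either program.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Theorem~\ref{main} gives a candidate $P$ that implements $\BTr$. If $Q$ is
given, we take $P$ to achieve $\Diamond\recbit$ with no more messages than $Q$ in
the worst case. Then $P$ solves the bit-transmission problem. It remains to treat
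$\BTb$.

Call a value $b$ \emph{slow} for a candidate $P'$ if, for every $m$, there is a
run of $P'$ with $\bit=b$ in which $\recbit$ is false at time $m$. We claim:
\begin{quote}
$(*)$ If $1-b$ is slow for $P'$, then the tests of $\BTr$ and $\BTb$ agree under
$P'$ at all $P'$-reachable states of $S$ with $\bit=b$.
\end{quote}
The runs relevant to these tests have $\bit=b$, and $R$ follows its protocol in
them. It suffices to show that $B_R(\bit)$ implies $\recbit$ at every point of
such a run. If $R$ follows its protocol and has received nothing by time $m$,
then by (C2) it is in a uniquely determined state $s_m$. Since $1-b$ is slow,
$s_m$ occurs in a run of $P'$ with $\bit=1-b$. By (B2), $B_R(\bit=b)$ is false at
$s_m$. This proves $(*)$.

If both values are slow for $P$, then $P$ implements $\BTb$ by $(*)$, and we are
done. Otherwise there are a value $b$ and a time $t$ such that $\recbit$ holds
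from time $t$ on in all runs of $P$ with $\bit=b$. As in the one-sided protocols
of HM for $\gamma_1$, we let silence stand for the other value. Let $P'$ agree
with $P$ at the sender's states with $\bit=b$, and prescribe $\noop$ at those
with $\bit=1-b$. By (C1) and (NE), $P'$ has a run with $\bit=1-b$. By (C3), $R$
receives nothing in such a run. So $1-b$ is slow for $P'$.

The protocols $P$ and $P'$ have the same reachable sender states with $\bit=b$,
and the same sets $\Dev$ at those states. By (\ref{test}), the test of $\BTr$ has
the same value there under $P$ and $P'$. By $(*)$, $P'$ agrees with $\BTb$ at
these states.

For $m\ge t$, the state $s_m$ occurs in exactly those runs of $P'$ that have
$\bit=1-b$. So $B_R(\bit)$ holds under $P'$ in these runs at all times $m\ge t$.
Since $S$ always skips in them, the closest run in which it skips is the actual
one, and the test of $\BTb$ is always true. Thus $P'$ agrees with $\BTb$ at the
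reachable states with $\bit=1-b$ as well, and is an implementation. It solves the
bit-transmission problem, and sends no more messages than $P$ in the worst case.

(b) Consider a reachable state of an implementation at which $S$ has already sent
$k$ messages. By (PR), $R$ receives a message in every run of $\Rp$ containing
this state. Both $\Diamond\recbit$ and $\Diamond B_R(\bit)$ hold throughout these
runs. So the test of either program is true, and $S$ skips.
\end{proof}

In $\gamma_1$ and $\gamma_2$, where $R$ always skips, every generator that
respects protocols is cautious for $\Diamond\recbit$. Indeed, under a candidate
$S$ receives nothing, so it performs the same sequence of actions in all runs of
a set $\Dev(P,S,\ell,a)$. The bit arrives iff this sequence includes a
transmission. Hence either all runs in the set meet the goal or none does, and
$\Cl(P,S,\ell,a)$ is a nonempty subset. Theorem~\ref{bt}, with $k=1$, therefore
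contains the theorem of HM for $\gamma_1$ and $\gamma_2$. Part (a) contains it
for $\gamma_3$ whenever the generator is cautious.

\subsection{The role of the assumptions}

HM state their theorem for $\gamma_3$ for all generators that respect protocols.
Their argument (Lemma 3.10) counts a run in which no message arrives among the
closest runs. This is correct for the full generator, but it does not follow from
respecting protocols, and the unrestricted statement is false.

Recall that in $\gamma_3$ a message stays in transit until the environment
chooses to deliver it. The only admissibility requirement concerns messages sent
infinitely often, so finitely many messages may remain in transit forever.

\begin{proposition}\label{optimist}
There is an order generator for $\gamma_3$ that respects protocols and for which
neither $\BTr$ nor $\BTb$ is de facto implementable, whatever the
deviation-compatible ranking generator.
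\end{proposition}
\begin{proof}
For $a\notin P_i(r_i(m))$, let $\closest(i,a,P,r,m)$ consist of the runs in
$\close(i,a,P,r,m)$ in which $R$ receives the bit, if there are any, and of all
of $\close(i,a,P,r,m)$ otherwise. Section~\ref{sem} shows that this defines a
generator that respects protocols.

Suppose that $P$ implements one of the programs, and that $S$ sends at a
reachable state $\ell$ at which it has sent before. At every point of $\R(P)$
with this state, the earlier message has arrived or is in transit. If $S$ were to
skip, the environment could deliver all messages from then on. So $R$ receives
the bit in all the closest runs, and the test is true at $\ell$. This contradicts
the fact that $S$ sends there. Hence $S$ sends at most once in each run of $P$.

Since $R$ never sends in a run of $P$, the actions of $S$ do not depend on
deliveries. So for each value of the bit there is a run of $P$ in which nothing
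is delivered. The receiver has the same local states in these two runs, so
neither $\recbit$ nor $B_R(\bit)$ ever holds in them. The sender skips at some
point of such a run, and the test is false at that point. This is a
contradiction.
\end{proof}

The next example shows that (C3) cannot be dropped from Theorem~\ref{bt}. Only
the tests at time $0$ are used, and $\Diamond B_R(\bit)$ is positive. So it also
shows that Theorem~\ref{main} becomes false if $T_\phi$ is deleted from $\phi^*$.

\begin{proposition}
There is a context satisfying (PR), (NE), (C1), and (C2) in which $\BTb$ has no
de facto implementation for the full generator.
\end{proposition}
\begin{proof}
The sender knows the bit and its own actions, and observes nothing else. The
receiver always skips, and gets one of the symbols $x_0,x_1,0,1$ in each round.
The admissible outputs are as follows.
\begin{itemize}
\item If $\bit=b$, the output may be $x_b^\omega$, whatever $S$ does.
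\item If $\bit=1$ and $S$ skips at time $0$, it may also be $x_0^k1^\omega$, for
any $k\ge0$.
\item If $\bit=0$ and $S$ sends at time $0$, it may also be $x_1^k0^\omega$, for
any $k\ge0$.
\end{itemize}
Actions after time $0$ have no effect on the output, so (NE) holds.

Suppose that there is an implementation, and let $a_b$ be its action at time $0$
when $\bit=b$. If $\bit=0$, skipping produces $x_0^\omega$. By (B2), $R$
eventually believes $\bit=0$ on this output iff $a_1=\sendbit$. So $a_0=\noop$
iff $a_1=\sendbit$. If $\bit=1$, skipping can produce the outputs
$x_0^k1^\omega$, which reveal the bit, and the output $x_1^\omega$. On the last
of these, $R$ eventually believes $\bit=1$ iff $a_0=\noop$. So $a_1=\noop$ iff
$a_0=\noop$. The two equivalences are inconsistent.
\end{proof}

Three further assumptions of Theorem~\ref{main} cannot be omitted, even for the
full generator.
\begin{itemize}
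\item \emph{Recall.} Modify $\gamma_3$ so that the state of $S$ consists of just
the time and the bit. For a given bit, an implementation of $\BTr$ would send at
a fixed set of times. If the set is infinite, the test is true at each of those
times. If it is finite, the test is false at all other times. So there is no
implementation. (This is the argument of Proposition 3.9 of HM.)
\item \emph{Positivity.} Take one agent, two actions, and one initial state. Let
$p$ be the property of runs ``the agent skips at time $0$'', and let
$\phi=\neg B_1p$. The formula $T_\phi$ holds in every run satisfying $p$. So
$\noop$ passes the test at time $0$ iff the protocol does not skip at time $0$.
\item \emph{A common goal.} Take two agents with two actions each, and one
initial state. Let the goal of agent 1 be that agent 2 skips at time $0$, and the
goal of agent 2 be that agent 1 does not. At time $0$, agent 1 must then skip iff
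agent 2 does, and agent 2 must skip iff agent 1 does not.
\end{itemize}

\subsection{The complexity of implementations}

The proof of Theorem~\ref{main} is not effective, and we now show that no proof
can be. Call a context \emph{finite-state} if the environment is a finite
nondeterministic machine driven by the agents' actions, each agent's local state
is the sequence of its own actions and of its observations of that machine, and
all runs are admissible. Such contexts satisfy (PR) and (NE). Local states are
finite strings, so it makes sense to ask whether a protocol is computable or,
more generously, hyperarithmetical ($\Delta^1_1$).

We use three standard facts (see Moschovakis 2009). There are disjoint $\Pi^1_1$
sets $A,B\subseteq\mathbb{N}$ such that no hyperarithmetical set contains $A$ and
is disjoint from $B$. Every $\Pi^1_1$ set has the form
$\{e: U_e\text{ is well founded}\}$, for a uniformly computable sequence of
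nonempty trees $U_e\subseteq\mathbb{N}^{<\omega}$. A set that is computably
enumerable in a hyperarithmetical set is hyperarithmetical. The device of
comparing machine configurations held by two agents who cannot see each other
comes from Peterson and Reif (1979) and Pnueli and Rosner (1990).

\begin{theorem}\label{hyp}
There are a finite-state context with two active agents, each with actions
$\noop<\mathsf{work}$, and an objective goal $\phi$, such that the following hold
for the full generator and every deviation-compatible ranking generator. The
protocol that always performs $\mathsf{work}$ achieves $\phi$, and $\Least(\phi)$
has a de facto implementation, but no de facto implementation is
hyperarithmetical.
\end{theorem}
\begin{proof}
Take $A$ and $B$ as above, and uniformly computable nonempty trees $U_e,V_e$ such
that $U_e$ is well founded iff $e\in A$, and $V_e$ is well founded iff $e\in B$.

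We use a one-tape Turing machine $M$, with configurations written as finite words
in the usual way. Besides ordinary deterministic states and accepting and
rejecting states, $M$ has \emph{existential} and \emph{universal} states. The
successors of a configuration $c$ in such a state are the words $c^+01^k$ for
$k\ge0$, where $c^+$ is $c$ with the state symbol replaced by a designated next
state. In effect, $M$ is handed a number $k$ at the right end of its tape. On
input $e$, it sets $u$ and $v$ to the empty sequence and repeats the following
loop:
\begin{enumerate}
\item obtain $k$ in an existential state, append it to $v$, and reject if
$v\notin V_e$;
\item obtain $j$ in a universal state, append it to $u$, and accept if
$u\notin U_e$.
\end{enumerate}
Let $E(c,k,c')$ hold if either $c$ is an existential configuration and
$c'=c^+01^k$, or $c$ is an ordinary or universal configuration and $c'$ is a
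successor of $c$. Write $c$ and $c'$ on parallel tracks, starting at position $1$
and padded with a new symbol $\#$, and mark position $|c|+1+k$. A finite automaton
reading the tracks can check $E(c,k,c')$. For an ordinary configuration the change
is local. For an existential one, it checks the form of $c'$ and that its last
letter is at the marked position. For a universal one, it checks only the form.

\smallskip\noindent\emph{The context.}
The initial state names one agent the \emph{leader} and the other the
\emph{follower}; the agents do not observe this choice. At each time $m\ge1$, the
environment shows each agent a symbol of its choice, subject only to the rule that
an agent that has been shown $\#$ is shown $\#$ forever. The agents observe
nothing else. An agent that is shown $c\#^\omega$ \emph{claims with delay $k$} if
$|c|+1+k$ is the first time greater than $|c|$ at which it skips. The goal is:
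\begin{quote}
if the leader is shown $c\#^\omega$ and claims with delay $k$, then (i) $c$ is not
a rejecting configuration, and (ii) if the follower is shown $c'\#^\omega$ with
$E(c,k,c')$, then the follower claims.
\end{quote}
With finitely many states the environment can maintain three flags. It raises
$\mathit{bad}$ when the leader has claimed on a rejecting configuration,
$\mathit{match}$ when the leader has claimed, both words have ended, and $E$
holds, and $\mathit{done}$ when the follower has claimed. The goal is then
\[
\phi=\Box\neg\mathit{bad}\wedge(\Diamond\mathit{match}\Rightarrow\Diamond\mathit{done}).
\]
If the agents always work, nobody claims and $\phi$ holds. An implementation
exists by Theorem~\ref{main}.

\smallskip\noindent\emph{What an implementation must do.}
Let $P$ be any implementation. It is deterministic at reachable states, so the
actions of an agent following $P$ are determined by the symbols shown to it. Let
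$X_i$ be the set of words $c$ such that agent $i$ claims when shown $c\#^\omega$.
We show that, for $i=1,2$,
\begin{equation}\label{fix}
c\in X_i\quad\text{iff}\quad\text{$c$ is not rejecting and }
\exists k\,\forall c'\,(E(c,k,c')\Rightarrow c'\in X_{3-i}).
\end{equation}
Suppose that $i$ claims on $c$ with delay $k$. The test is true at the state where
it does so, and hence $\phi$ holds in every run of $P$ containing that state. For
each $c'$, these runs include one in which $i$ is the leader and the other agent
is shown $c'\#^\omega$. This gives the right-hand side of (\ref{fix}).

Conversely, suppose that the right-hand side holds with witness $k$, but
$c\notin X_i$. Let $\ell$ be the state of $i$ at time $|c|+1+k$ when it follows
$P$ and is shown $c\#^\omega$. Then $P$ prescribes $\mathsf{work}$ at $\ell$.
Consider any run that is closest to a point of $\R(P)$ with this state among the
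runs in which $i$ skips there. In it, $i$ is shown $c\#^\omega$ and claims with
delay $k$, while the other agent follows $P$. If $i$ is the leader, $\phi$ holds
by the choice of $k$. If $i$ is the follower, (ii) holds because $i$ claims, and
(i) holds by the direction of (\ref{fix}) already proved, applied to the other
agent. So $\noop$ passes the test at $\ell$, a contradiction. This proves
(\ref{fix}).

\smallskip\noindent\emph{Separation.}
Let $W=X_1\cap X_2$, and let $Z$ be the complement of $X_1\cup X_2$. By
(\ref{fix}), we have the following rules.
\begin{itemize}
\item Accepting configurations are in $W$, and rejecting ones are in $Z$.
\item An ordinary configuration is in $W$ if its successor is, and in $Z$ if its
successor is.
\item An existential configuration is in $W$ if some successor is, and in $Z$ if
all its successors are.
\item A universal configuration is in $W$ if all its successors are, and in $Z$ if
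some successor is.
\end{itemize}
Suppose that $e\in A$. Then $U_e$ is well founded and, since $e\notin B$, $V_e$
has an infinite path. Consider a configuration at the start of the loop with
$u\in U_e$ and with $v$ on an infinite path of $V_e$. We show by induction on the
rank of $u$ in $U_e$ that it lies in $W$. Choose $k$ so that $vk$ is on an
infinite path. For every $j$, the machine either accepts or returns to the start
of the loop with the sequences $uj\in U_e$ and $vk$, where the induction
hypothesis applies. The rules then place the configuration in $W$.

Suppose instead that $e\in B$. Consider a configuration at the start of the loop
with $v\in V_e$ and with $u$ on an infinite path of $U_e$. It lies in $Z$, by
induction on the rank of $v$ in $V_e$. Indeed, for each $k$, either the machine
rejects, or $vk\in V_e$ and we can choose $j$ so that $uj$ is on an infinite path
and apply the induction hypothesis.

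So the initial configuration $c_e$ of $M$ on input $e$ is in $W$ if $e\in A$, and
in $Z$ if $e\in B$. The set $\{e:c_e\in X_1\}$ thus contains $A$ and is disjoint
from $B$. It is computably enumerable in $P$, so $P$ is not hyperarithmetical.
\end{proof}

\section{Discussion}\label{disc}

HM offered their analysis of bit transmission as a proof of concept.
Theorem~\ref{main} shows that the consistency of their kind of test does not
depend on the particular problem. For agents with synchronous perfect recall in a
nonexcluding context, a designer may choose any common positive goal and use the
full order generator. The least-effort program will have an implementation, and
requiring a deterministic solution to implement it does not increase any agent's
worst-case cost.

Several questions remain. Our bound is on the worst-case cost of each agent
separately, and it is a bound for some implementation. We have not shown that the
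worst-case total cost is preserved. The proof uses synchrony, and it would be
useful to have a version for agents that do not know the time. In view of
Theorem~\ref{hyp}, one would also like to know which restrictions on the agents'
information guarantee a finite-state implementation. Finally, like the protocol of
HM for $\gamma_3$, our implementations rely on agents falling silent after a
deviation, whether or not the program would tell them to. De facto implementation
allows this. A theory in which behavior after a deviation must also be justified
would need different ideas.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item de Haan, H. W., W. H. Hesselink, and G. R. Renardel de Lavalette (2004).
Knowledge-based asynchronous programming. \emph{Fundamenta Informaticae} 63.
\item Engelhardt, K., R. van der Meyden, and Y. Moses (1998). Knowledge and the
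logic of local propositions. In \emph{Proc.\ TARK VII}.
\item Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1995).
\emph{Reasoning about Knowledge}. MIT Press.
\item Fagin, R., J. Y. Halpern, Y. Moses, and M. Y. Vardi (1997). Knowledge-based
programs. \emph{Distributed Computing} 10.
\item Halpern, J. Y. and Y. Moses (2004). Using counterfactuals in knowledge-based
programming. \emph{Distributed Computing} 17. Statements and numbering are cited
from arXiv:cs/0311028.
\item Halpern, J. Y., Y. Moses, and O. Waarts (2001). A characterization of
eventual Byzantine agreement. \emph{SIAM Journal on Computing} 31.
\item Halpern, J. Y. and S. Petride (2007). A knowledge-based analysis of global
function computation. arXiv:0707.3435.
\item Huang, X. and R. van der Meyden (2016). The complexity of approximations for
epistemic synthesis (extended abstract). arXiv:1602.01176.
\item Knapp, A., H. M\"uhlberger, and B. Reus (2023). Interpreting knowledge-based
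programs. arXiv:2301.10807.
\item Kukushkin, N. S. (1999). Potential games: a purely ordinal approach.
\emph{Economics Letters} 64.
\item Monderer, D. and L. S. Shapley (1996). Potential games. \emph{Games and
Economic Behavior} 14.
\item Moschovakis, Y. N. (2009). \emph{Descriptive Set Theory} (2nd ed.). American
Mathematical Society.
\item Peterson, G. L. and J. H. Reif (1979). Multiple-person alternation. In
\emph{Proc.\ 20th FOCS}.
\item Pnueli, A. and R. Rosner (1990). Distributed reactive systems are hard to
synthesize. In \emph{Proc.\ 31st FOCS}.
\end{list}

\end{document}
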